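# How Few Labels Are Enough? Optimal Deterministic Bounds on Precision-Recall Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quality of a large ranked resource is described by its precision at every rank, and measuring it requires costly human annotation. For a list of $N$ items whose precision over windows of $\Delta$ items is suitably monotone, the PAULA algorithm of Sabharwal and Sedghi gives deterministic bounds on the whole curve using about $(\Delta/\epsilon)\ln N$ annotations beyond an initial prefix. We give a deterministic adaptive algorithm, PARS, that assumes less, has the smaller approximation factor $1+\epsilon$, and needs only $O(K\log\log N+\Delta^2)$ annotations beyond a prefix of the same order. Here $K=\epsilon^{-1}\ln(1+\epsilon\Delta)\le\Delta$. Our full bound is sharper, and for $\epsilon\le1/33$ we prove that it is optimal under our assumption up to an absolute constant, in all parameters at once. The main idea is to search with single labels and read whole windows only to check progress. Under PAULA's original assumptions, we also show that the optimal number of annotations is $\log_2\log N+O(1)$ when the other parameters are fixed.

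## 1 INTRODUCTION

Automatically built resources, such as paraphrase collections and knowledge bases, usually come sorted by confidence. A user deciding how much of a resource to trust needs its *precision function* $p(r)$, the fraction of correct items among the first $r$. Precision-recall curves and their summary statistics are derived from this function. Since checking an item takes human effort, we want to bound $p$ everywhere while checking as few items as possible.

Sabharwal and Sedghi (2017) showed that monotonicity makes this possible without randomness. Their algorithm, PAULA, annotates a prefix of the list and then a window of $\Delta$ consecutive items at each point of a geometric grid. Its cost is thus a product of the window size and the number of grid points, about $\epsilon^{-1}\ln N$. Adaptive search is known to reduce the number of *points* in such problems (Fu, 2011; Sabharwal and Xue, 2018), but each point still costs a full window or a random sample.

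We determine how many *annotations* the deterministic problem needs. We assume only that the precision of a window does not increase between well-separated ranks beyond some rank $R$. This follows from PAULA's assumptions. Write
$$\Lambda=\log_2\frac NR,\qquad K=\frac{\ln(1+\epsilon\Delta)}{\epsilon},\qquad b=\log_2\Big(2+\frac\Lambda K\Big).$$
For $\epsilon\le 1/33$, the number of annotations necessary and sufficient to enclose $p$ within a factor $1+\epsilon$ is
$$\Theta\left(R+\min\left\{\frac{\Delta\Lambda}{\epsilon},\ \ Kb+\frac{\Delta b}{\epsilon}\ln\Big(1+\frac{\epsilon\Delta}{b}\Big)\right\}\right),$$
with absolute constants (Theorems 2 and 4). The first entry of the minimum is PAULA's cost. The second is at most $Kb+\Delta^2$. So $\log N$ becomes $\log\log N$, and *the cost of a window no longer multiplies it*. No lower bound on the precision is needed.

Before proving this, we examine PAULA's own assumptions (Section 3). They confine all windows containing both labels to a short stretch of the list, so that PAULA's exact output can be computed from $\log_2\log N+O(1)$ annotations. This restrictiveness is our reason for proving the main result under a weaker assumption.

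### 1.1 RELATED WORK

The closest later work is AdaStrat (Sabharwal and Xue, 2018). Under a mild monotonicity condition on $p$, it chooses ranks adaptively and estimates the precision there by stratified sampling. It makes on the order of $\log\log N$ precision queries when the minimum precision is bounded below by a constant. Its guarantee is probabilistic. Ding et al. (2019) use a related adaptive strategy for discrete integration.

Geometric grids for summing monotone sequences appear in Har-Peled (2006) and Ermon et al. (2013). Fu (2011) approximates the sum of a sorted list by searching, on a logarithmic scale, for the places where it crosses geometrically spaced values. He also proves a $\log\log N$ lower bound for finding one crossing. We use the same threshold idea, and the lower bound in Theorem 1 is essentially his. In these works a query returns an entire value, which for us costs $\Delta$ annotations.

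Gao et al. (1993) obtain an additive rather than multiplicative bound for finding the maximum of several numbers from one-bit queries. Checking an unreliable search periodically is a familiar device in searching with errors (Pelc, 2002). Sharing a coarse grid among many binary searches goes back to merging (Hwang and Lin, 1972). Our contributions are the single-label search and its analysis, the matching lower bounds, and the structural result of Section 3.

## 2 PRELIMINARIES

A ranked list has unknown labels $v_1,\dots,v_N\in\{0,1\}$, and an annotation reveals one label. The **yield** is $Y(r)=\sum_{i\le r}v_i$ and the **precision** is $p(r)=Y(r)/r$.

Fix a positive integer $\Delta$. For $r\ge\Delta$, the **window** at $r$ consists of the ranks $r-\Delta+1,\dots,r$. Its **count** is $w(r)=Y(r)-Y(r-\Delta)$, and the local precision is $p_\Delta(r)=w(r)/\Delta$. *Reading* a window costs $\Delta$ annotations. A **row** is a window at a multiple of $\Delta$.

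We take residues modulo $\Delta$ in $\{1,\dots,\Delta\}$. The **pattern** $P(r)$ is the set of residues of the positive items in the window at $r$. Thus $|P(r)|=w(r)$, and testing whether a given residue belongs to $P(r)$ costs one annotation. We have
$$w(r)-w(r-1)=v_r-v_{r-\Delta}.\tag{1}$$
The residue of $r$ is *switched on* at $r$ if this difference is $1$, and *switched off* if it is $-1$. Otherwise $P(r)=P(r-1)$.

**Definition 1.** *An **$\epsilon$-bracket** is a pair of functions with $q^-(r)\le p(r)\le q^+(r)\le(1+\epsilon)q^-(r)$ for all $r\le N$. Two lists are **incompatible** if, at some rank, one yield exceeds $1+\epsilon$ times the other.*

Incompatible lists have no common $\epsilon$-bracket. We will use a standard counting bound. Suppose that no two of $M$ lists share a valid output, and that an algorithm making at most $Q$ annotations succeeds on each with probability at least $2/3$. Some choice of its random bits succeeds on $2M/3$ of the lists, so
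$$2^Q\ge 2M/3.\tag{2}$$

### 2.1 THE BASELINE: PAULA

Let $\epsilon\in(0,1]$ and let $\tilde r\ge(\Delta+2)/\epsilon$ be an integer. Put
$$g_j=\lceil(1+\epsilon)^j\rceil,\quad \ell=\lceil\log_{1+\epsilon}\tilde r\rceil,\quad L=\lfloor\log_{1+\epsilon}N\rfloor,\quad m=\lfloor\epsilon(1+\epsilon)^\ell-1\rfloor,$$
and $\gamma=1+\epsilon+(2+\epsilon)/m$. Assume $L\ge\ell$. Then $\Delta\le m\le2\epsilon\tilde r$, and $g_{j+1}-g_j\ge m$ for $j\ge\ell$. PAULA's assumptions concern all $r\ge\tilde r$ and $r+m\le s\le N$:

**A.1** $\ p(r)\ge p(s)$.

**A.2** $\ p_\Delta(r)\ge\dfrac{Y(s)-Y(r)}{s-r}\ge p_\Delta(s)$.

Theorem 3 of Sabharwal and Sedghi (2017) states that, under A.1, A.2 and $p(g_\ell)\ge p_\Delta(g_\ell)$, PAULA returns lower and upper $\gamma(1+\epsilon)$-approximations of $p$ using $g_\ell+\Delta(L-\ell)$ annotations. Its output depends only on the first $g_\ell$ labels and on $w(g_{\ell+1}),\dots,w(g_L)$.

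In their printed Definition 3, the middle term of A.2 averages $p$ rather than the labels. We use the label average, which is the quantity that their bounds on the yield require. Section 4 uses only the consequence $p_\Delta(r)\ge p_\Delta(s)$, so it applies under either reading.

## 3 PRECISION WITH $\log_2\log N+O(1)$ ANNOTATIONS

Call a rank $r\ge\tilde r$ *mixed* if $0<w(r)<\Delta$. Because labels are integers, A.2 does not let the count stay at a mixed value for long. Proofs of all results are in the Appendix.

**Lemma 1.** *Under A.2, any two mixed ranks differ by less than $(\Delta-1)(2m+1)$.*

It therefore suffices to find the mixed stretch by one binary search on single labels, and to read windows only there.

**Theorem 1.** *Under A.2, PAULA's output can be computed deterministically from a subset of PAULA's annotations, of size at most*
$$g_\ell+\lceil\log_2(L-\ell+1)\rceil+\Delta\big(3+\lfloor\log_{1+\epsilon}(1+2\epsilon\Delta)\rfloor\big).$$
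*For fixed $\epsilon,\Delta,\tilde r$, this is $\log_2\log N+O(1)$. Conversely, under all of PAULA's assumptions, achieving any fixed approximation factor with probability $2/3$ requires $\log_2\log N-O(1)$ annotations in the worst case.*

For example, take $\epsilon=0.03$, $\Delta=100$, $\tilde r=3400$ and $N=2\cdot10^9$. PAULA uses 48,292 annotations. On any list satisfying A.2, at most 10,301 of them produce the same output.

## 4 PRECISION WITH OPTIMALLY FEW ANNOTATIONS

Lemma 1 shows that A.2 excludes even a list whose local precision stays at $1/2$. We now pass to a class that allows every non-increasing sequence of row counts.

### 4.1 SETUP AND ASSUMPTIONS

Let $0<\epsilon\le1$ and $0<\eta\le\epsilon/52$. Let $R\ge\Delta/\eta$ be an integer and let $N\ge2R$. We have not optimized constants. A list is **admissible** if it satisfies:

**A.3** $\ p_\Delta(r)\ge p_\Delta(s)$ whenever $r\ge R$ and $(1+\eta)r\le s\le N$.

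Define
$$\Phi(x)=x\ln\Big(1+\frac\Delta x\Big),\quad K=\Phi(1/\epsilon),\quad\Lambda=\log_2\frac NR,\quad b=\log_2\Big(2+\frac\Lambda K\Big),$$
$$D=R+\min\big\{\Delta\Lambda/\epsilon,\ Kb+\Delta\,\Phi(b/\epsilon)\big\}.$$
From here on, asymptotic notation hides only absolute constants.

The function $\Phi$ is increasing. It satisfies $\min(x,\Delta)\ln2\le\Phi(x)\le\Delta$, and $\Phi(cx)\le c\,\Phi(x)$ for $c\ge1$. In particular $K\ge\Phi(1)=\ln(1+\Delta)$. For $x\ge1$, comparison with an integral gives
$$\Phi(x)\le\sum_{k=1}^\Delta\frac{x}{x+k-1}\le\sum_{k=1}^\Delta\min\Big(1,\frac xk\Big).\tag{3}$$

We extend the list beyond $N$ by zeros, which cost nothing to annotate. An admissible list then satisfies
$$w(r)\ge w(s)\qquad\text{whenever } r\ge R\text{ and } s\ge(1+2\eta)r.\tag{4}$$
Only the case $N<s<N+\Delta$ needs checking. There $N>s-\Delta\ge(1+\eta)r$, so $w(s)\le w(N)\le w(r)$.

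### 4.2 SUFFICIENT EVALUATIONS

Let $h=\lceil8/\epsilon\rceil+4$, so that $12\le h\le13/\epsilon$ and $h\Delta\le R/4$. Let $x_0$ be the least multiple of $h\Delta$ that is at least $R$, and put
$$x_u=2^ux_0,\qquad k_u=w(x_u),\qquad U=\lceil\Lambda\rceil+1.$$
Then $x_1\le3R$ and $k_U=0$. We call $(x_u,x_{u+1}]$ **octave** $u$.

Divide each octave into $h$ equal parts by setting $z_{uh+i}=x_u(1+i/h)$ for $0\le i<h$. **Cell** $n$ is $(z_n,z_{n+1}]$. It consists of a whole number $d_n$ of rows. Put $f(n)=w(z_n)$.

Since $z_{n+1}/z_n\ge1+1/(2h)\ge1+2\eta$, (4) shows that $f$ is non-increasing and that
$$f(n+2)\le w(r)\le f(n-1)\qquad\text{for $r$ in cell $n$},\tag{5}$$
where the upper bound requires $n\ge1$. It is enough to know $f$ with a small total error in each octave.

**Definition 2.** *A **cover** is a function $\hat f\ge f$ on $\{h,\dots,Uh-1\}$ such that $\sum_{n=uh}^{(u+1)h-1}(\hat f(n)-f(n))\le k_u$ for $1\le u<U$.*

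**Lemma 2.** *Assume A.3 and let $\hat f$ be a cover. For $r\le N$ in cell $n\ge h$, put $\hat Y(r)=Y(x_1)+\sum_{j=h}^{n-1}d_j\hat f(j)$. Then*
$$\frac{h-4}{h-2}\,Y(r)\le\hat Y(r)\le\frac{h+4}{h-2}\,Y(r).$$

To find a cover, we group nearly equal counts. Let $\theta_0=0$ and $\theta_{t+1}=\theta_t+\lfloor\theta_t/h\rfloor+1$. The values $\theta_t$ in $[1,\Delta]$ are the **thresholds**. Each integer $\theta\in[1,k_0]$ is *crossed* in the unique octave $u$ with $k_u\ge\theta>k_{u+1}$. It is **located** once the windows at $x_u$ and $x_{u+1}$ have been read.

**Lemma 3.** *Assume A.3. If $k_0$ is known and all thresholds up to $k_0$ are located, a cover can be computed with $O(R+\Delta K)$ further annotations.*

Thus only the location of thresholds has a cost that grows with $N$.

### 4.3 EFFICIENT SEARCH

#### 4.3.1 Following One Residue

Suppose that $k_a>k_c$ and both windows have been read. Some residue belongs to $P(x_a)$ but not to $P(x_c)$. We can bisect $[a,c]$ on that residue at one annotation per step. This search may move away from the crossing we want, but it always keeps a change of pattern inside its interval, and such changes are scarce. Call octave $u$ a **break** if $P(x_u)\ne P(x_{u+1})$.

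**Lemma 4.** *Under A.3, for every $a\ge0$ at most $3k_a+1$ octaves $u\ge a$ are breaks.*

We therefore take $\Delta$ cheap steps and then read two windows. Either the steps were all useful, or we have separated two breaks from each other. The second outcome cannot happen often.

In Algorithm 1, a **segment** is a pair $[a,c]$ of consecutive indices among those $u$ whose window at $x_u$ the algorithm has read. It is **open** if $c-a\ge2$ and some threshold lies in $(k_c,k_a]$.

**Algorithm 1** Locating the Thresholds

1. Let $\sigma=\lceil U/K\rceil$. Read the window at $x_U$, and at $x_u$ for every $u=0,\sigma,2\sigma,\dots$ below $U$.
2. Let $\kappa=\min(\Delta,\lceil hb\rceil)$. Locate every threshold in $(\kappa,k_0]$, and also $\kappa+1$ if $\kappa<k_0$. Use binary search with whole windows inside the relevant segment.
3. While there is an open segment $[a,c]$:
   - Choose $j\in P(x_a)\setminus P(x_c)$ and set $(a',c')=(a,c)$.
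   - Repeat $\Delta$ times, stopping early if $c'=a'+1$: let $u=\lfloor(a'+c')/2\rfloor$, annotate rank $x_u-\Delta+j$, and set $a'=u$ if its label is $1$ and $c'=u$ otherwise.
   - Read the windows at $x_{a'}$ and $x_{c'}$.

**Lemma 5.** *Under A.3, Algorithm 1 locates all thresholds up to $k_0$ using $O(Kb+\Delta\Phi(b/\epsilon))$ annotations.*

#### 4.3.2 New Approach: PARS

Algorithm 2 assembles these pieces. We call it PARS, for *Precision Approximation by Residue Search*.

**Algorithm 2** PARS

1. Annotate the first $x_1$ items, and set $q^-=q^+=p$ on these ranks.
2. If $\Delta\Lambda/\epsilon\le Kb+\Delta\Phi(b/\epsilon)$, read the windows at all $z_n$ with $n<Uh$ and set $\hat f=f$. Otherwise run Algorithm 1 and obtain $\hat f$ from Lemma 3.
3. For $x_1<r\le N$, output $q^-(r)=\dfrac{h-2}{h+4}\cdot\dfrac{\hat Y(r)}r$ and $q^+(r)=\dfrac{h-2}{h-4}\cdot\dfrac{\hat Y(r)}r$.

Lemmas 2, 3 and 5 give our main upper bound.

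**Theorem 2 (PARS).** *On every admissible list, PARS returns an $\epsilon$-bracket using $O(D)$ annotations. In particular, it uses $O(R+\Delta^2+K\log\log N)$ annotations.*

The cheap search relies on exact monotonicity. If small increases are allowed, the dependence on $N$ survives, although we then pay for whole windows.

**Theorem 3.** *Suppose only that $p_\Delta(s)\le(1+\eta)p_\Delta(r)$ for the pairs $r,s$ in A.3. Then a $2\epsilon$-bracket can be computed deterministically with $O(R+\Delta Kb)$ annotations.*

#### 4.3.3 Comparison With PAULA

Take $\eta=\epsilon/52$ and $R=104\tilde r$. Then $\eta R=2\epsilon\tilde r\ge m\ge\Delta$, so A.2 implies A.3. (If $N<2R$, annotate the whole list.)

Theorem 2 therefore applies to every list covered by PAULA's theorem. It drops A.1 and the condition at $g_\ell$, weakens A.2, and lowers the factor from $\gamma(1+\epsilon)>(1+\epsilon)^2$ to $1+\epsilon$. Its cost never exceeds PAULA's by more than a constant factor, and it grows exponentially more slowly with $N$.

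Unlike PAULA, PARS chooses annotations in response to earlier ones. Theorem 4(c) shows that this is unavoidable for a deterministic algorithm.

#### 4.3.4 Comparison With Adaptive Methods

Fu's algorithm, applied to a sorted sequence of row counts, estimates their sum from $O(\epsilon^{-1}\log(2\Delta)(\log(1/\epsilon)+\log\log N))$ values. Each value costs $\Delta$ annotations. Theorem 2 reduces the coefficient of $\log\log N$ by a factor of order at least $\Delta$.

AdaStrat answers its precision queries by sampling, and one sampled estimate of relative accuracy $\epsilon$ takes on the order of $\epsilon^{-2}$ labels. For PARS, the entire coefficient of $\log\log N$ is $O(\min\{\Delta,\epsilon^{-1}\log(2\Delta)\})$ labels. There is no failure probability and no dependence on the minimum precision. The two methods have different scopes, however: we make no claim for lists in which only $p$ is monotone.

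## 5 LOWER BOUNDS

Keep the setup of Section 4.1 and assume $\epsilon\le1/33$. Fix a deterministic algorithm that returns an $\epsilon$-bracket on every admissible list, and let $Q$ be its worst-case number of annotations.

The first bound is the cost of ruling out hidden positive items.

**Lemma 6.** *$Q\ge R$, and $Q=\Omega(\Delta\min\{\Lambda/\epsilon,K\})$.*

The second is the information content of the curve.

**Lemma 7.** *If $\Lambda\ge100K$, there are at least $\lfloor\Lambda/(8K)\rfloor^{\lceil K/9\rceil}$ pairwise incompatible admissible lists.*

The third shows that the checking cost in Algorithm 1 is also necessary. An adversary can keep moving the positive items to residues that the algorithm has not examined, giving up one unit of count each time.

**Lemma 8.** *If $\Lambda\ge100K$, then $Q=\Omega(\Delta\Phi(b/\epsilon))$.*

**Theorem 4 (Optimality).** *Let $\epsilon\le1/33$. For all parameters allowed in Section 4.1, the following hold for computing an $\epsilon$-bracket on admissible lists.*

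*(a) Every deterministic algorithm needs $\Omega(D)$ annotations in the worst case.*

*(b) If $\Lambda\ge100K$, every randomized algorithm with success probability at least $2/3$ needs $\Omega(Kb)$ annotations in the worst case. This is $\Omega(D)$ once $Kb\ge R+\Delta^2$.*

*(c) Every deterministic non-adaptive algorithm needs $\Omega(R+\Delta\Lambda/\epsilon)$ annotations.*

## 6 CONCLUSION

We have determined, up to an absolute constant, the deterministic cost of bounding the precision function of a list with monotone local precision. PAULA's cost has the optimal order among methods that fix their annotations in advance. Adaptivity reduces the dependence on $N$ to $K\log\log N$, and for large $N$ randomization gives no further improvement.

These are worst-case results, and we have not evaluated PARS on data. Although A.3 is much weaker than A.2, it is still an idealization. Theorem 3 is the appropriate version when window counts fluctuate slightly.

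## APPENDIX

### PROOFS FOR SECTION 3

**Proof of Lemma 1.** There are no mixed ranks if $\Delta=1$. Otherwise, suppose that two mixed ranks differ by at least $(\Delta-1)(2m+1)$. Join them by a chain of $\Delta$ ranks, endpoints included, with gaps of at least $2m+1$. By A.2 the counts along the chain are non-increasing, so they lie in $\{1,\dots,\Delta-1\}$. Two consecutive members $a<c$ therefore have the same count $k$.

For $x\in\{a+m,a+m+1\}$, A.2 gives $w(a)\ge w(x)\ge w(c)$, so $w(x)=k$. Applying A.2 to $a$ and $x$ gives $Y(x)-Y(a)=(x-a)k/\Delta$. Subtracting the two equations yields $v_{a+m+1}=k/\Delta\notin\{0,1\}$, a contradiction. ∎

**Proof of Theorem 1.** If $g_i$ and $g_j$ are mixed and $\ell\le i\le j$, Lemma 1 gives
$$(1+\epsilon)^j-(1+\epsilon)^i<g_j-g_i+1\le2\Delta(m+1)\le2\epsilon\Delta(1+\epsilon)^i.$$
Hence at most $1+\lfloor\log_{1+\epsilon}(1+2\epsilon\Delta)\rfloor$ of $g_\ell,\dots,g_L$ are mixed.

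Annotate the first $g_\ell$ items. Bisect the indices $\ell,\dots,L+1$ using the labels $v_{g_i}$, treating index $\ell$ as having label $1$ and index $L+1$ as having label $0$. After at most $\lceil\log_2(L-\ell+1)\rceil$ annotations, we have adjacent indices $j,j+1$ with labels $1,0$. The counts $w(g_i)$ are non-increasing, so $w(g_i)>0$ for $\ell<i\le j$ and $w(g_i)<\Delta$ for $j<i\le L$.

Read the windows at $g_j,g_{j-1},\dots,g_{\ell+1}$, stopping at the first count equal to $\Delta$. Read those at $g_{j+1},\dots,g_L$, stopping at the first count equal to $0$. Monotonicity determines all the remaining counts, and hence PAULA's output. At most two of the windows read are not mixed, which gives the bound. Every annotated item lies in PAULA's prefix or in one of its windows.

For the converse, a list of $a$ ones followed by zeros has non-increasing labels, so it satisfies all three of PAULA's assumptions. Given a factor $c$, let $a\le N$ range over the powers of a fixed integer greater than $c^2$. No two of these lists have a common $c$-approximation of $p(N)$. Their number is proportional to $\log N$, so (2) applies. ∎

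### PROOFS FOR SECTION 4

**Proof of Lemma 2.** Put
$$Y^-=Y(x_1)+\sum_{j=h}^{n-1}d_jf(j+2),\qquad Y^+=Y(x_1)+\sum_{j=h}^{n}d_jf(j-1),$$
$$E=\sum_{u=1}^{\lfloor n/h\rfloor}d_{uh}f(uh-1).$$
Each of the first $h-2$ cells of octave $u-1$ has $d_{uh}/2$ rows. By (5), each of these rows has count at least $f(uh-1)$. Together with (5) for cells $h,\dots,n$, this gives
$$Y^-\le Y(r)\le Y^+,\qquad E\le\frac{2}{h-2}Y(r).\tag{6}$$
We also claim that
$$Y^+-E\le\hat Y(r)\le Y^-+3E.\tag{7}$$
Within octave $u$, all the weights $d_j$ equal $d_{uh}$. Since $\hat f\ge f$, telescoping bounds this octave's contribution to $Y^+-\hat Y(r)$ by $d_{uh}f(uh-1)$. In the last octave, this bound includes the extra term $d_nf(n-1)$.

For the other inequality, the terms $\hat f(j)-f(j)$ in octave $u$ sum to at most $k_u$, and the terms $f(j)-f(j+2)$ sum to at most $2k_u$. Since $k_u\le f(uh-1)$, (7) follows. Combining (6) and (7) proves the lemma. ∎

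**Proof of Lemma 3.** If no threshold is crossed in octave $u$, then $\theta_t\le k_{u+1}\le k_u<\theta_{t+1}$ for some $t\ge0$. This $t$ is determined by $k_0$ and the located crossings. Set $\hat f=\theta_t+\lfloor\theta_t/h\rfloor$ throughout the octave. Then $\hat f\ge f$, and the total error is at most $\theta_t\le k_u$.

Otherwise we know $k_u$ and $\delta=k_u-k_{u+1}\ge1$. Let $\rho=\lfloor k_u/\delta\rfloor+1$, and mark the indices $uh+i\rho$ with $0\le i\rho<h$. Let $\hat f(n)$ be the value of $f$ at the last mark not after $n$. Each mark serves at most $\rho-1$ other indices, and $f$ falls by $\delta$ over the octave. The total error is thus at most $(\rho-1)\delta\le k_u$.

It remains to find $f$ at the $J<h\delta/k_u$ marks after the first. If $J\le\delta$, read them all. If $J>\delta$, read every $\lceil J/\delta\rceil$-th mark. Then, for each of the $\delta$ integers $k\in(k_{u+1},k_u]$, find the last mark with $f\ge k$ by binary search in the appropriate gap. In both cases, the number of windows read is
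$$O\big(\delta\ln(1+J/\delta)\big)=O\big(\delta\ln(1+h/k_u)\big)=O\Big(\sum_{k=k_{u+1}+1}^{k_u}\ln(1+h/k)\Big).$$
These ranges of $k$ are disjoint for different octaves, and
$$\sum_{k=1}^\Delta\ln(1+h/k)=\ln\binom{\Delta+h}{h}\le h+\Phi(h).$$
The total cost is $O(\Delta h+\Delta\Phi(h))=O(R+\Delta K)$. ∎

**Proof of Lemma 4.** Let $u\ge a+1$. If $k_{u-1}=k_{u+2}$, then (4) makes $w$ constant on $[x_u,x_{u+1}]$. By (1), the pattern is constant there too. So every break $u\ge a+1$ is within distance one of an index $u'\ge a$ with $k_{u'}>k_{u'+1}$. There are at most $k_a$ such indices. Allowing for $u=a$ gives the bound. ∎

**Proof of Lemma 5.** The thresholds satisfy $\theta_{t+1}-\theta_t\ge\max(1,\theta_t/h)\ge(\theta_t+h)/(2h)$. Hence their total number is $\tau=O(\Phi(h))=O(K)$. For $0<x\le\Delta$, the number exceeding $x$ is $O(1+h\ln(\Delta/x))$.

Step 1 costs $O(\Delta K)$ and leaves segments of length at most $\sigma$. Put $b'=\lceil\log_2\sigma\rceil=O(b)$.

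Step 2 is empty if $\kappa=\Delta$. Otherwise $hb<\Delta$, and its cost is
$$O\Big(\Delta b\big(1+h\ln\tfrac{\Delta}{hb}\big)\Big)=O(\Delta\Phi(hb)).$$

Let $a_0$ be the least index with $k_{a_0}\le\kappa$. After Step 2, the window at $x_{a_0}$ has been read, and so has the one at $x_{a_0-1}$ if $a_0>0$. All thresholds in $(\kappa,k_0]$ are located. Thus every open segment lies in $[a_0,U]$.

Call a segment $[a,c]\subseteq[a_0,U]$ *live* if there is a break $u$ with $a\le u<c$. The number of live segments never decreases, and it is at most $3\kappa+1$ by Lemma 4.

Consider an iteration of Step 3 that takes $s\in[1,\Delta]$ bisection steps. It costs at most $s+2\Delta$. It maintains $j\in P(x_{a'})\setminus P(x_{c'})$, so both $[a,c]$ and $[a',c']$ are live. There are two cases.

*Case 1: $[a,a']$ or $[c',c]$ contains a break.* The number of live segments increases. There are at most $3\kappa$ such iterations, costing at most $9\kappa\Delta$ in total.

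*Case 2: neither contains a break.* Then $k_{a'}=k_a$ and $k_{c'}=k_c$. Charge the iteration to a threshold in $(k_c,k_a]$. The segment containing its crossing shrinks from $[a,c]$ to $[a',c']$, so $\lceil\log_2(\text{length})\rceil$ falls by at least $s$. For each threshold, this quantity starts at no more than $b'$ and never increases. Iterations in Case 2 therefore take at most $\tau b'$ steps in total. One with $s=\Delta$ costs at most $3s$. One with $s<\Delta$ locates a new threshold in $[1,\kappa]$, which happens at most $\kappa$ times.

Step 3 thus costs at most $3\tau b'+11\kappa\Delta$. When it ends, no segment is open, so every threshold up to $k_0$ is located. Finally, $\kappa=O(\Phi(hb))$ and $K\le\Phi(hb)\le13\Phi(b/\epsilon)$. ∎

**Proof of Theorem 2.** By Lemma 2, $q^-\le p\le q^+$. Also $q^+\le\frac{h+4}{h-4}q^-\le(1+\epsilon)q^-$.

The prefix costs at most $3R$. Reading all the windows costs $\Delta Uh=O(\Delta\Lambda/\epsilon)$. The other branch costs $O(R+Kb+\Delta\Phi(b/\epsilon))$, by Lemmas 3 and 5 and $K\le\Phi(b/\epsilon)$. The last assertion follows from $\Phi\le\Delta$. ∎

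**Proof of Theorem 3.** The argument for (4) now gives $w(s)\le(1+\eta)w(r)$ for the same pairs. We replace $f$ by a non-increasing integer sequence $\tilde f$, built as the algorithm runs. First record $\tilde f(0)=f(0)$, and $\tilde f(n)=f(n)=0$ for $n\ge Uh$. When a new value $f(n)$ is read, record the median of $f(n)$ and the nearest recorded values on either side.

For each recorded $n$, there are $n'\le n\le n''$ with $f(n')\le\tilde f(n)\le f(n'')$. This follows by induction. If the new value was lowered, take $n''=n$ and inherit $n'$ from the left neighbor. The case of a raised value is symmetric, and for an unchanged value take $n'=n''=n$.

Using the recorded values, run Step 1 of Algorithm 1, locate every threshold by binary search with whole windows, and apply the procedure of Lemma 3. These steps use only the monotonicity of the sequence. With the prefix, they cost $O(R+\Delta Kb)$. For the analysis, extend $\tilde f$ to all remaining indices by the same median rule. The computed $\hat f$ is a cover of $\tilde f$.

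For $r$ in cell $n$, we have $\tilde f(n+2)\le(1+\eta)w(r)$ and, if $n\ge1$, $w(r)\le(1+\eta)\tilde f(n-1)$. With $\tilde f$ in place of $f$, each inequality in (6) therefore holds up to a factor $1+\eta$, while (7) is unchanged. Since $h\ge12$,
$$\Big(1-\frac{3\eta}2\Big)\frac{h-4}{h-2}\,Y(r)\le\hat Y(r)\le(1+\eta)\frac{h+4}{h-2}\,Y(r).$$
The ratio of the two coefficients is at most $(1+\epsilon)(1+3\eta)\le1+2\epsilon$. Dividing $\hat Y(r)/r$ by each of them gives the bracket. ∎

### PROOFS FOR SECTION 5

**Proof of Lemma 6.** The all-zero list is admissible. So is a list with a single positive item at a rank $i\le R$, and the two are incompatible. On the all-zero list, the algorithm must therefore annotate all of the first $R$ items. Hence
$$Q\ge R\ge52\Delta/\epsilon.\tag{8}$$

Let $n=\lfloor\min\{(\Lambda-1)/3,\log_2(\epsilon\Delta)\}\rfloor$. If $n<1$, the second claim follows from (8). Otherwise $n=\Omega(\min\{\Lambda,\epsilon K\})$.

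Let $G=\lfloor1/(33\epsilon)\rfloor\ge1/(66\epsilon)$, and choose a multiple $y_0$ of $G\Delta$ in $[2^nR,2^{n+1}R]$. Put $y_s=4^sy_0$ and $\delta_s=2^{n-s}$, so that $y_n\le N$. For $0\le s<n$, divide *stage* $s$, the interval $(y_s,y_{s+1}]$, into $G$ blocks of $B_s=3y_s/(G\Delta)\ge3\delta_s$ rows each.

Define a base list as follows. Rows up to $y_0$ have pattern $\{1,\dots,2G\delta_0\}$, where $2G\delta_0\le\Delta/4$. In each of the first $\delta_s$ rows of each block of stage $s$, the largest remaining residue is switched off. There are no other switches. This list is admissible, and its count at the start of stage $s$ is $2G\delta_s$. Consequently,
$$Y(y_{s+1})\le\frac{2G}\Delta\Big(y_0\delta_0+3\sum_{i=0}^{s}y_i\delta_i\Big)\le\frac{12Gy_s\delta_s}{\Delta}=4G^2B_s\delta_s.\tag{9}$$

Suppose that on this list the algorithm makes fewer than $G\Delta/8$ annotations in stage $s$. Then at least $G/2$ blocks of the stage receive at most $\Delta/4$ annotations. In each such block, choose $\delta_s-1$ residues greater than $\Delta/4$ that have no annotated item in the block. At least $\Delta/2$ are available. Switch the $i$-th chosen residue on in row $i$ of the block, and switch them all off in the last row. No annotated label changes.

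The modified list is admissible. If a modified block starts with count $k$, the switches in its first $\delta_s$ rows alternate off, on, …, off. So the count stays in $\{k-1,k\}$ during these rows and ends at $k-1$. Outside such stretches it never increases. Thus $w(r)<w(r')$ with $r<r'$ is possible only within one stretch, where $r'-r<\delta_s\Delta\le\eta y_0\le\eta r$.

The modification adds at least $(G/2)(\delta_s/2)(B_s/2)$ positive items by rank $y_{s+1}$. By (9), this is a relative increase of at least $1/(32G)>\epsilon$. The algorithm gives the same output on two incompatible lists, a contradiction. Summing over the stages, $Q\ge nG\Delta/8$. ∎

For the next two proofs, call $(4^i\Delta^2R,\ 4^{i+1}\Delta^2R]$ **slot** $i$, for $i\ge0$. Since $K\ge\ln(1+\Delta)$ and $\Lambda\ge100K$, the list contains $\lfloor\Lambda/2-\log_2\Delta\rfloor\ge\Lambda/4$ complete slots.

**Proof of Lemma 7.** Let $\mu_0=\Delta$ and $\mu_{t+1}=\mu_t-\lceil4\epsilon\mu_t\rceil$, stopping at zero. If $\mu_t\ge2$, then $\mu_{t+1}\ge\mu_t/2$. So every integer $k\in(\mu_{t+1},\mu_t]$ has $\mu_t\le2k$, and hence $\mu_t-\mu_{t+1}\le9\max(1,\epsilon k)$. By (3), the number of steps is at least
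$$\frac19\sum_{k=1}^\Delta\min\Big(1,\frac1{\epsilon k}\Big)\ge\frac K9.$$

Form $\lceil K/9\rceil\le2K$ consecutive bands of $\lfloor\Lambda/(8K)\rfloor$ slots each, numbered from $0$, and choose one slot in each band. Start the list with pattern $\{1,\dots,\mu_0\}$. In the row following the chosen slot of band $t$, reduce the pattern to $\{1,\dots,\mu_{t+1}\}$. Residues are only switched off, so the list is admissible.

Take two different choices, and let $t$ be the first band in which they differ. Let $r$ be the end of the later of the two slots chosen there. The yields at $r$ differ by at least
$$\frac{3r}{4\Delta}(\mu_t-\mu_{t+1})\ge\frac{3\epsilon r\mu_t}\Delta.$$
For $j\ge1$, rows of count $\mu_{t-j}\le2^j\mu_t$ end by rank $r/4^j$. Each yield is therefore at most $(r\mu_t/\Delta)\sum_{j\ge0}2^{-j}=2r\mu_t/\Delta$, so the lists are incompatible. ∎

**Proof of Lemma 8.** If $\epsilon\Delta<16$, then $\Delta\Phi(b/\epsilon)\le\Delta^2\le Q$ by (8). So assume $\epsilon\Delta\ge16$, which implies $\Delta\ge528$.

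*Bands.* Put $\lambda_0=\lfloor\Delta/8\rfloor$, $W_t=\lfloor16\epsilon\lambda_t\rfloor$ and $\lambda_{t+1}=\lambda_t-W_t$. Stop at the first $n$ with $\lambda_n<1/\epsilon$. For $t<n$,
$$15\le15\epsilon\lambda_t\le W_t\le\lambda_t/2,$$
and so $n\le1+\ln(\epsilon\Delta)/(15\epsilon)\le K$. Let
$$\beta=\Big\lfloor\log_3\frac{\Lambda}{4K}\Big\rfloor,\qquad\beta_t=\min(\beta,\lfloor W_t/2\rfloor).$$
Then $\beta\ge2$ and $\beta=\Omega(b)$. Starting at slot $0$, form consecutive bands $t=0,\dots,n-1$, where band $t$ has $3^{\beta_t-1}$ slots. These use at most $\Lambda/12$ slots, so a complete slot follows the last band.

*Pieces.* A *piece* consists of a run of slots $(a,c]$ and a set $S$ of residues. Its *size* is $|S|$. The $j$-th smallest residue of $S$ is switched on in the $2j$-th row after $a$, and switched off in the $(2j-1)$-th row after $c$. The positive items of the piece lie in $(a,4c]$, which we call the *reach* of $(a,c]$. We also fix an initial piece on $(0,\Delta^2R]$, of size $\lambda_0+1$. Its residues are on from the first row and are switched off by the same rule.

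A *tiling* consists of the initial piece and pieces that partition the bands, such that sizes strictly decrease from left to right and adjacent pieces have disjoint residue sets. It defines the list whose positive items are those of its pieces.

Every tiling is admissible. Consider a boundary $a$ from a set $S$ to a set $S'$, with $S'=\emptyset$ after the last band. The switches alternate off and on until $S'$ is exhausted, and the remaining ones are off. The count thus stays in $[|S'|,|S|]$, and it settles at $|S'|$ within $2|S|\le\Delta$ rows. These rows span at most $\Delta^2\le\eta a$ ranks. Elsewhere the count is constant.

Let $Z(r)$ be the *nominal yield*, obtained by giving every row in a piece's interval a count equal to the size of that piece. Each boundary adds between $0$ and $\Delta(|S|-|S'|)$ to it. Hence, at slot boundaries,
$$Z(r)\le Y(r)\le Z(r)+\Delta^2.\tag{10}$$

*The adversary.* In each band $t$, the adversary keeps an undecided run of slots $I_t$, initially the whole band. The *load* of a run is the number of annotated items in its reach. An annotation is answered $1$ exactly when the item is a positive item of a piece already placed. Whenever the load of $I_t$ reaches $H=\lfloor\Delta/2\rfloor$, the adversary makes a *move*:

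- If $I_t$ is one slot, it covers that slot with a piece, and the band is finished.
- Otherwise it splits $I_t$ into three runs with equally many slots. The first and last have disjoint reaches, so one of them has load at most $H/2$. That run becomes $I_t$, and the other two are covered by a single piece.

The size of the new piece is the largest unused integer in $(\lambda_{t+1},\lambda_t]$ if the piece lies to the left of the new $I_t$, and the smallest unused one otherwise.

Its residue set is chosen to avoid the residues of all annotated items in the reach of the old $I_t$, and the sets of adjacent pieces already placed. This excludes at most $\Delta/2+2(\Delta/8+1)\le7\Delta/8$ residues, so a choice exists. No positive item of the new piece has been annotated, so all earlier answers remain correct. If one annotation triggers moves in two bands, they are made one after the other.

*Every band must be finished.* Suppose that the algorithm stops with band $t$ unfinished. Cover each other undecided run with one piece of an unused size from its band's range, choosing residues by the same rule. Then cover $I_t$ in two ways, using the largest and the smallest unused size. Both results are tilings consistent with all the answers. At most $\beta_t-1$ moves were made in band $t$, so the two sizes differ by at least $W_t-\beta_t\ge W_t/2$.

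Let $r$ be the right end of $I_t$, and let $X=r\lambda_t/\Delta$. The nominal yields at $r$ differ by at least
$$\frac{3r}{4\Delta}\cdot\frac{W_t}2\ge5\epsilon X.$$
Count the initial piece as band $-1$. For $j\ge1$, band $t-j$ ends by rank $r/4^j$ and has sizes at most $2^j\lambda_t$. So both nominal yields are at most $2X$.

Also $\epsilon X\ge r/\Delta\ge\Delta^2$. By (10), the true yields differ by at least $4\epsilon X$, and both are at most $3X$. The two lists are incompatible, a contradiction.

*Counting.* The algorithm therefore finishes every band, and the answers it receives are those of the resulting tiling. Band $t$ takes $\beta_t$ moves. Each move requires at least $H/2\ge\Delta/5$ new annotations in that band or the slot after it. An item counts for at most two bands, so
$$Q\ge\frac\Delta{10}\sum_t\beta_t.$$
For each of the $W_t$ integers $k\in(\lambda_{t+1},\lambda_t]$, we have $W_t\le32\epsilon k$. Therefore
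$$\sum_t\beta_t\ \ge\ \frac13\sum_tW_t\min\Big(1,\frac\beta{W_t}\Big)\ \ge\ \frac1{96}\sum_{k=\lambda_n+1}^{\lambda_0}\min\Big(1,\frac{\beta}{\epsilon k}\Big)\ \ge\ \frac1{96}\Big(\frac{\Phi(\beta/\epsilon)}{16}-\frac1\epsilon\Big).$$
The last step uses (3), the fact that the summands are non-increasing, $\lambda_0\ge\Delta/16$, and $\lambda_n<1/\epsilon$. The subtracted term is absorbed by (8). Hence $Q=\Omega(\Delta\Phi(\beta/\epsilon))=\Omega(\Delta\Phi(b/\epsilon))$. ∎

**Proof of Theorem 4.** For (b), note that $\lfloor\Lambda/(8K)\rfloor\ge12$. Lemma 7 and (2) then give the bound $\Omega(Kb)$. The second statement follows from $D\le R+Kb+\Delta^2$.

For (a), suppose first that $\Lambda<100K$. Then $b<7$, so $D=O(R+\Delta\min\{\Lambda/\epsilon,K\})$ and Lemma 6 suffices. If $\Lambda\ge100K$, then Lemma 6, part (b) and Lemma 8 give $Q=\Omega(R+Kb+\Delta\Phi(b/\epsilon))=\Omega(D)$.

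For (c), let $j_0=\lceil1/\epsilon\rceil$ and $j_{i+1}=\lfloor(1+\epsilon)j_i\rfloor+1\le(1+2\epsilon)j_i$. Since $N/\Delta\ge26\cdot2^\Lambda j_0$, there are $\Omega(\Lambda/\epsilon)$ indices $i$ with $j_{i+1}\le N/\Delta$.

Fix such an $i$ and a residue. Consider the list whose positive items are the items of this residue in the first $j_i$ rows, and the corresponding list for $j_{i+1}$. Both are admissible, and they are incompatible. A fixed annotation set must therefore contain an item of this residue in rows $j_i+1,\dots,j_{i+1}$. These sets of items are disjoint for different indices and residues, which gives $\Omega(\Delta\Lambda/\epsilon)$. Together with (8), this proves (c). ∎
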